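# Hölder Regularity of Optimal Transport in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural optimal transport for functional data approximates a Monge map on a Hilbert space by a continuous operator trained on finitely many modes. In finite dimensions, Caffarelli's theorem shows that the Monge map is Hölder continuous when the densities are bounded above and below, but its known proofs give exponents that vanish as the dimension grows. We prove a version of this theorem in infinite dimensions. If two measures on a separable Hilbert space have measurable densities bounded above and below with respect to a nondegenerate Gaussian, then their Monge map is a homeomorphism, Hölder continuous together with its inverse. The exponent is $e^{-K/2}/(75(K+2)^2)$, where $K$ is the total oscillation of the log-densities, and it is optimal up to a factor $O((K+2)^2)$. The proof also shows that Caffarelli's interior $C^{1,\alpha}$ exponent for the Monge–Ampère equation can be taken independent of the dimension. For semi-dual neural optimal transport, we deduce identifiability at every input and error bounds that do not depend on the resolution.

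## 1 Introduction

Laws of signals, paths and fields are probability measures on function spaces. Many of them, including Bayesian posteriors and noise-perturbed data, are described by a density with respect to a Gaussian measure.

Choi, Yoon, Kwon and Choi [1] introduced HiSNOT, a semi-dual neural method for optimal transport (OT) on a Hilbert space. They showed that its inner minimization identifies the Monge map almost everywhere when the source vanishes on Gaussian null sets. Their theory produces a measurable map, and they leave rates and resolution-independent convergence open. The natural ingredient for both is a modulus of continuity that survives as the number of modes tends to infinity.

**The regularity problem.** In $\mathbb R^n$, Caffarelli [4, 5] proved that two-sided bounds on the densities, with a convex target domain, make the Monge map locally Hölder continuous. The densities need not be continuous. The argument uses John's lemma and volume comparisons, so both the exponent and the constant degenerate with $n$. It gives no information in a Hilbert space.

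**A dimension-free Caffarelli theorem.** We remove this dependence for perturbations of Gaussian measures. A parabolic Monge–Ampère flow, run for time $t$, moves the Brenier potential by at most $Kt$. We show that in the same time it enforces a two-point inequality in which neither the dimension nor the covariance appears. Using every value of $t$ gives Hölder regularity of the original potential.

**Consequences for neural OT.** The inner problem then has a unique minimizer at every input, with an explicit growth bound. Errors from truncation, sampling and inexact optimization are controlled by one estimate.

The contributions are the following.

- We prove that Monge maps between rough perturbations of a Gaussian on a Hilbert space are bi-Hölder homeomorphisms; see Theorem 3.2.
- We determine the optimal exponent up to a factor $O((K+2)^2)$; see Theorems 3.3 and 3.4.
- We obtain a dimension-free exponent in the classical interior $C^{1,\alpha}$ theorem; see Theorem 3.5.
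- We derive everywhere identifiability and resolution-independent rates; see Theorems 4.1 and 4.2.

**Relation to prior work.** The basic dimension-free estimate in OT is Caffarelli's contraction theorem [6], which needs Hessian bounds on the log-densities. It has been extended to other moduli of convexity and smoothness [11, 12], to compactly supported perturbations with Hessian bounds [13], and to compact log-concave targets [15]. Fathi, Mikulincer and Shenfeld [14] treated log-Lipschitz perturbations using a different transport map. For bounded perturbations, the arguments of [11, 12] control the map at large distances but do not give continuity. To our knowledge, no dimension-free modulus of continuity was known for densities that are only bounded above and below. Lipschitz bounds are false in this class, by Theorem 3.4. Appendix G discusses further work and the origin of the tools we use.

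## 2 Background

**Optimal transport.** Let $H$ be a separable Hilbert space with norm $|\cdot|$, and let $c(x,y)=\frac12|x-y|^2$. For $\mu,\nu\in\mathcal P_2(H)$, let $C(\mu,\nu)=\frac12W_2^2(\mu,\nu)$ be the minimal cost over the couplings $\Pi(\mu,\nu)$. A coupling concentrated on the subdifferential of a convex function is optimal. If $\mu$ vanishes on Gaussian null sets, the optimal coupling is unique and is induced by a map, the Monge map [3, Theorem 6.2.10].

**Neural optimal transport.** HiSNOT solves
$$\sup_V\inf_T\ \int\big[c(x,T(x))-V(T(x))\big]\,\mu(dx)+\int V\,d\nu .$$
Its inner problem computes $V^c(x)=\inf_y[c(x,y)-V(y)]$. A Kantorovich potential is a $c$-concave maximizer with $V\in L^1(\nu)$ and $V^c\in L^1(\mu)$.

**Gaussian measures.** Fix $\gamma=\mathcal N(0,Q)$. Here $Qe_k=\lambda_ke_k$ for an orthonormal basis $(e_k)$, with $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum\lambda_k<\infty$. The Cameron–Martin norm is $|h|_Q^2=\sum_k\langle h,e_k\rangle^2/\lambda_k$. Let $P_n$ be the orthogonal projection onto $H_n=\operatorname{span}(e_1,\dots,e_n)$.

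**Convex functions.** We write $u^*$ for the Legendre transform, $\operatorname{osc}a=\sup a-\inf a$, and
$$D_u(x,y)=u(x)-u(y)-\langle\nabla u(y),x-y\rangle,\qquad \Delta_u(x,h)=u(x+h)+u(x-h)-2u(x).$$
Let $\mathcal C$ be the class of smooth functions on $\mathbb R^n$ whose Hessian is bounded below by a positive multiple of the identity and whose derivatives of each order $\ge2$ are bounded. It is closed under sums, positive multiples and the Legendre transform.

## 3 Regularity of Optimal Transport on Hilbert Spaces

### 3.1 Hölder Monge Maps under Rough Densities

**Definition 3.1 (Rough perturbation of a Gaussian).** A measure $\rho\in\mathcal P_2(H)$ equivalent to $\gamma$ belongs to $\mathcal G(K_0,L)$ if, for every $n$, we have $(P_n)_\#\rho=e^{-a_n}(P_n)_\#\gamma$ with a Borel function $a_n$ such that
$$|a_n(x)-a_n(y)|\le K_0+L|x-y|_Q\qquad(x,y\in H_n).$$

There are three main examples. The first two follow by integrating out the remaining coordinates.

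- *Bounded densities.* If $0<f_-\le d\rho/d\gamma\le f_+$, then $\rho\in\mathcal G(\log(f_+/f_-),0)$.
- *Posteriors.* If $\rho\propto e^{-\Phi_0-\Phi_1}\gamma$, with $\Phi_0$ bounded and Borel and $\Phi_1$ Lipschitz, then $\rho\in\mathcal G(\operatorname{osc}\Phi_0,\sqrt{\lambda_1}\operatorname{Lip}\Phi_1)$.
- *Smoothed singular data.* If $\rho_0$ is any law concentrated on $\{|z|_Q\le L\}$, then $\rho_0*\gamma\in\mathcal G(0,L)$. Indeed, $e^{-a_n(x)}=\int\exp(\langle x,P_nz\rangle_Q-\frac12|P_nz|_Q^2)\,\rho_0(dz)$.

Throughout, set
$$\alpha(K)=\frac{e^{-K/2}}{75\,(K+2)^2}.$$

**Theorem 3.2 (Caffarelli regularity in Hilbert spaces).** *Let $\mu\in\mathcal G(K_0,L)$ and $\nu\in\mathcal G(K_1,L)$. Put*
$$K=K_0+K_1+4L^2,\quad \alpha=\alpha(K),\quad r_0=\sqrt{(K+1)\lambda_1},\quad \omega(r)=40\max\{r,\ r_0^{1-\alpha}r^\alpha\}.$$

*(i) The Monge map from $\mu$ to $\nu$ has a version $T=\nabla u$, with $u$ convex and Fréchet differentiable, that is a homeomorphism of $H$. For all $x,y\in H$,*
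$$|T(x)-T(y)|\le\omega(|x-y|),\qquad |T^{-1}(x)-T^{-1}(y)|\le\omega(|x-y|).$$

*(ii) The Monge maps $T_n$ from $(P_n)_\#\mu$ to $(P_n)_\#\nu$ satisfy the same bounds, and $T_n\circ P_n\to T$ uniformly on compact subsets of $H$.*

There is no smallness condition on $K$. The covariance enters the modulus only through the length $r_0$.

### 3.2 The Dimension-Free Estimate and Its Sharpness

Theorem 3.2 rests on an affine-invariant inequality in finite dimensions.

**Theorem 3.3 (Two-point inequality).** *Let $\kappa\ge3$, and let $W_0,W_1\in\mathcal C$ satisfy $D_{W_i}(x,y)\le\kappa D_{W_i}(y,x)$ for all $x,y$. Let $e^{-W_0-a}$ and $e^{-W_1-b}$ be probability densities on $\mathbb R^n$, where $a,b$ are Borel and $\operatorname{osc}a+\operatorname{osc}b\le K$. Then the Brenier potential $u$ from the first density to the second is $C^1$, and*
$$\langle\nabla u(y)-\nabla u(x),y-x\rangle\le\theta\,D_u(y,x)\quad\text{for all }x,y,\qquad \theta=25\kappa(K+2)^2e^{K/2}.\tag{1}$$

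In particular, $W_0$ and $W_1$ may be unrelated positive definite quadratic forms. The factor $e^{K/2}$ cannot be improved.

**Theorem 3.4 (Sharpness).** *Let $\gamma_2$ be the standard Gaussian on $\mathbb R^2$. There is an absolute constant $C_*$ with the following property. For every $K\ge33$ there is a smooth $f$, with $\operatorname{osc}f\le K$ and $\int e^f d\gamma_2=1$, such that the Monge map $S$ from $\gamma_2$ to $e^f\gamma_2$ satisfies*
$$\sup_{0<|x-y|\le1}\frac{|S(x)-S(y)|}{|x-y|^\beta}=\infty\qquad\text{for every }\beta>C_*e^{-K/2}.$$

Taking a product with a Gaussian gives the same example in infinite dimensions. The method also applies to the classical local problem.

**Theorem 3.5 (Dimension-free interior exponent).** *Let $u$ be strictly convex on an open convex subset of $\mathbb R^n$. Suppose that $0<f_-\le\det D^2u\le f_+$ in the Alexandrov sense, with constants $f_\pm$. Then $u\in C^{1,\alpha}_{\rm loc}$ for $\alpha=\alpha(\log(f_+/f_-))$.*

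Appendix A contains the parabolic estimate. Theorems 3.3, 3.2, 3.5 and 3.4 are proved in Appendices B, C, D and F, respectively.

## 4 Application: HiSNOT at Every Resolution

We keep the hypotheses and notation of Theorem 3.2. The proofs are in Appendix E.

**Identifiability at every input.** Almost-everywhere uniqueness does not cover band-limited inputs, which form a Gaussian null set when $\dim H=\infty$. The next result covers all inputs, and also approximate inner minimizers.

**Theorem 4.1 (Everywhere identifiability).** *The Kantorovich potential is unique up to a constant and equals $V^\star=\frac12|\cdot|^2-u^*$. For all $x,y\in H$, with $d=|y-T(x)|$,*
$$c(x,y)-V^\star(y)-(V^\star)^c(x)\ \ge\ \frac{d^2}{40}\min\Big\{1,\Big(\frac d{20r_0}\Big)^{1/\alpha-1}\Big\}.$$

**Resolution-independent rates.** In practice the marginals are projected, sampled or smoothed, and the resulting problem is solved inexactly.

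**Theorem 4.2 (Map-level error bound).** *Let $\mu',\nu'\in\mathcal P_2(H)$ and $\pi'\in\Pi(\mu',\nu')$. Suppose that*
$$\delta=W_2(\mu,\mu')+W_2(\nu,\nu')\le1,\qquad \eta=\int c\,d\pi'-C(\mu',\nu')\le1.$$
*Then, with $M$ depending only on $K$ and $\lambda_1$,*
$$\Big(\int|y-T(x)|^2\,d\pi'\Big)^{1/2}\le M\big(\delta^\alpha+\eta^{\alpha/(1+\alpha)}\big).$$

For a learned map $\widehat T$, take $\pi'=(\mathrm{Id},\widehat T)_\#\mu$. The two diagnostics reported in [1], the cost error and the target error, then bound $\|\widehat T-T\|_{L^2(\mu)}$.

**Gaussian smoothing.** Suppose two data laws, possibly singular, are concentrated on $\{|z|_Q\le R\}$, and convolve both with $\mathcal N(0,\varepsilon^2Q)$. Theorems 3.2, 4.1 and 4.2 then apply with covariance $\varepsilon^2Q$ and $L=R/\varepsilon$. Smoothing the source alone cannot give continuity in general, since the target could consist of two atoms.

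## 5 Conclusion

Caffarelli's Hölder theorem holds on separable Hilbert spaces with a Gaussian reference measure. Up to logarithms, its exponent is the inverse square root of the density ratio $e^K$. For this class of measures, semi-dual transport is identifiable at every input and stable uniformly in the resolution.

**Limitations.** We do not know whether the factor $(K+2)^2$ is needed. Sharpness concerns the global modulus of continuity; we do not claim it for Theorem 3.5 or for the rate in Theorem 4.2. In Theorem 3.5 only the exponent is dimension-free. For smoothed data, the exponent deteriorates as $\varepsilon\downarrow0$. We do not analyze training dynamics.

## A A Two-Point Estimate for the Logarithmic Monge–Ampère Flow

In Appendices A, B and D, unnamed constants $c,C$ may depend on $n$ and on the functions involved. They serve only to justify limits, and they do not enter $\theta$ or $\omega$.

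We use the following known existence result; see [9].

**Proposition A.1 (The flow).** *For $w_0\in\mathcal C$, the problem*
$$\partial_tw=\log\det D^2w,\qquad w(\cdot,0)=w_0,\tag{2}$$
*has a smooth solution $\mathsf P_tw_0$ for all $t\ge0$. It belongs to $\mathcal C$, with bounds that are uniform on bounded time intervals.*

We recall the reason. Schauder theory gives a short-time solution with $w-w_0$ and all its derivatives bounded. Since $\log\det$ is concave, each $\partial_{ee}w$ is a bounded subsolution of the linearized equation, so the upper Hessian bound persists. The Legendre transform $w^*$ also solves (2), so the lower bound persists. The Evans–Krylov and Schauder estimates then continue the solution.

For a subsolution and a supersolution with such bounds, the difference grows at most quadratically and satisfies a linear uniformly parabolic inequality. The comparison principle therefore holds. In particular, $\mathsf P_t$ is an order-preserving semigroup that commutes with adding constants and with the Legendre transform.

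Fix $\kappa\ge3$. For $t>0$ define
$$\Theta(t,B)=2\kappa t\,e^{B/(2t)},\qquad \mathcal S_t=\{w\in\mathcal C:\ D_w(x,y)\le\Theta(t,D_w(y,x))\text{ for all }x,y\}.$$

**Proposition A.2 (Dimension-free regularization).** *For all $t_0,\tau>0$, we have $\mathsf P_\tau\mathcal S_{t_0}\subset\mathcal S_{t_0+\tau}$ and $\mathsf P_\tau\mathcal C\subset\mathcal S_\tau$.*

*Proof.* Let $w$ solve (2) on $[t_0,t_0+\tau]$, starting in $\mathcal S_{t_0}$. Put
$$A=D_w(x,y),\qquad B=D_w(y,x),\qquad F=A-\Theta(t,B),\qquad h=x-y,$$
and suppose that $\sup F>0$.

**Step 1: a maximum point.** Both $A$ and $B$ are comparable to $|h|^2$. Hence $\sup F$ is finite, and $h$ is bounded along a maximizing sequence $(x_j,y_j,t_j)$. The functions
$$w(\cdot+y_j,t)-w(y_j,t_0)-\langle\nabla w(y_j,t_0),\cdot\rangle$$
solve (2), and a subsequence converges locally smoothly. Replacing $w$ by the limit, we may assume that $F$ attains a positive maximum at $(x,y,t)$. Necessarily $t>t_0$ and $h\ne0$.

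**Step 2: first derivatives.** At this point write
$$X=D^2w(x),\quad Y=D^2w(y),\quad g=\nabla w(x)-\nabla w(y),\quad k=\partial_B\Theta=\kappa e^{B/(2t)}\ge\kappa .$$
We have $\nabla_xA=g$, $\nabla_yA=-Yh$, $\nabla_xB=Xh$ and $\nabla_yB=-g$. The equations $\nabla_xF=\nabla_yF=0$ give
$$g=kXh,\qquad Yh=k^2Xh.\tag{3}$$
So we can choose an $X$-orthonormal basis $(\xi_i)$ that diagonalizes $Y$, with $\xi_1$ parallel to $h$. Write $Y(\xi_i,\xi_i)=e^{2s_i}$, so that $s_1=\log k$. Set
$$\eta_i=\sigma_ie^{-s_i}\xi_i,\qquad \sigma_i=\begin{cases}+1,&s_i\le\log k,\\-1,&s_i>\log k.\end{cases}$$
The basis $(\eta_i)$ is $Y$-orthonormal. Let $\partial_i$ be the derivative along the fixed vector $(\xi_i,\eta_i)\in\mathbb R^{2n}$, and let $\mathcal L=\sum_i\partial_i^2$. By (3),
$$\partial_iB=X(h,\xi_i-k\eta_i)=0\quad\text{for every }i.\tag{4}$$
For $i=1$ this holds because $k\eta_1=\xi_1$, and for $i\ge2$ by orthogonality.

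**Step 3: second derivatives.** Direct differentiation gives
$$\begin{aligned}\partial_i^2A&=X(\xi_i,\xi_i)-2Y(\xi_i,\eta_i)+Y(\eta_i,\eta_i)-D^3w(y)(h,\eta_i,\eta_i),\\ \partial_i^2B&=X(\xi_i,\xi_i)-2X(\xi_i,\eta_i)+Y(\eta_i,\eta_i)+D^3w(x)(h,\xi_i,\xi_i).\end{aligned}$$
Let $\ell=\log\det D^2w$. Summed over $i$, the third-order terms equal $-\langle\nabla\ell(y),h\rangle$ and $\langle\nabla\ell(x),h\rangle$, respectively. By (2),
$$\partial_tA=\ell(x)-\ell(y)-\langle\nabla\ell(y),h\rangle,\qquad \partial_tB=\ell(y)-\ell(x)+\langle\nabla\ell(x),h\rangle.$$
Since $\ell(y)-\ell(x)=2\sum_is_i$, we obtain
$$(\partial_t-\mathcal L)A=2\sum_i(\sigma_ie^{s_i}-1-s_i),\qquad (\partial_t-\mathcal L)B=2\sum_i(\sigma_ie^{-s_i}-1+s_i).$$
By (4), the second derivative of $\Theta$ does not contribute. At the maximum, therefore,
$$0\le(\partial_t-\mathcal L)F=2\sum_im_{\sigma_i}(s_i)-\partial_t\Theta,\tag{5}$$
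where $m_\pm(s)=\pm(e^s-ke^{-s})+k-1-(k+1)s$.

**Step 4: every direction has the favorable sign.** We have $m_+(0)=0$ and $m_+'(s)=(e^s-1)(1-ke^{-s})$. Thus $m_+\le0$ on $(-\infty,\log k]$. For $s>\log k$ we have $e^s-ke^{-s}>k-1$, so $m_-(s)\le0$.

We may therefore discard all terms with $i\ge2$ in (5). This is the step that removes the dimension. Using
$$m_+(\log k)=2(k-1)-(k+1)\log k,\qquad \partial_t\Theta=2k-2k\log(k/\kappa),$$
we are left with
$$0\le2k(1-\log\kappa)-4-2\log k<0.$$
This contradiction proves the first inclusion.

**Step 5: arbitrary initial data.** Let $w=\mathsf P_tw_0$ with $w_0\in\mathcal C$ and $0<t\le\tau$. Uniform convexity and the bound on third derivatives give $r_1>0$, independent of $t$, such that $A\le2B\le\Theta(t,B)$ for $|h|\le r_1$. For $|h|\ge r_1$ we have $A\le CB$ and $B\ge c$, while $\Theta(t,B)\ge\kappa B^2/(4t)$. Hence $\mathsf P_tw_0\in\mathcal S_t$ for small $t$, and the first inclusion finishes the proof. ∎

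The next lemma transfers this estimate to any convex function that is uniformly close.

**Lemma A.3 (Transfer).** *Let $u$ be convex near the segment $I=\{x+s(y-x):0\le s\le2\}$, and let $p\in\partial u(x)$ and $p'\in\partial u(y)$. Let $t>0$ satisfy $t\ge u(y)-u(x)-\langle p,y-x\rangle$. If some $w\in\mathcal S_t$ satisfies $u\le w\le u+Kt$ on $I$, then*
$$\langle p'-p,y-x\rangle\le25\kappa(K+2)^2e^{K/2}\,t.$$

*Proof.* Subtract $u(x)+\langle p,\cdot-x\rangle$ from both functions, and regard them as functions of $s$. Then $0\le u\le w$, $w(0)\le Kt$ and $w(1)\le(K+1)t$.

Let $d=1/(K+2)$ and $s_0=1-d$, and let $l$ be the tangent line of $w$ at $s_0$. We have $l(s_0)\ge0$, and the slope of $l$ is at least $-Kt/s_0$. Hence $l(1)\ge-t$, and $v=w-l$ satisfies $v(1)\le(K+2)t$.

For $s\ge1$, membership in $\mathcal S_t$ gives
$$d\,v'(s)\le(s-s_0)v'(s)\le v(s)+2\kappa te^{v(s)/(2t)}\le3\kappa te^{v(s)/(2t)}.$$
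Thus $(e^{-v/(2t)})'\ge-3\kappa/(2d)$. With $\rho=\frac d{3\kappa}e^{-K/2-1}$, this yields $e^{-v(1+\rho)/(2t)}\ge\frac12e^{-K/2-1}$, and so $v(1+\rho)\le(K+4)t$.

Also $l(1+\rho)\le2(K+1)t$, because $l(s_0)\ge0$, $l(1)\le(K+1)t$ and $\rho\le d$. Therefore $u(1+\rho)\le3(K+2)t$. By convexity,
$$\langle p'-p,y-x\rangle\le\frac{u(1+\rho)-u(1)}\rho\le9e\kappa(K+2)^2e^{K/2}\,t,$$
and $9e<25$. ∎

**Lemma A.4 (From two points to Hölder continuity).** *Let $u$ be convex and continuous on a Hilbert space.*

*(i) Suppose that $\theta>1$ and $\langle p'-p,y-x\rangle\le\theta\,[u(y)-u(x)-\langle p,y-x\rangle]$ whenever $p\in\partial u(x)$ and $p'\in\partial u(y)$. Then $\Delta_u(x,sh)\le s^{\theta/(\theta-1)}\Delta_u(x,h)$ for $0\le s\le1$.*

*(ii) Suppose that $\Delta_u(x,h)\le\Omega(|h|)$, where $\Omega$ is nondecreasing and $\Omega(r)=o(r)$ as $r\to0$. Then $u$ is Fréchet differentiable, and $|\nabla u(x+h)-\nabla u(x)|\le\Omega(2|h|)/|h|$.*

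*Proof.* (i) Let $\phi(s)=u(x+sh)-u(x)-s\langle p,h\rangle$. The hypothesis, with base point $x+sh$, gives $s\phi'\le\theta(s\phi'-\phi)$ almost everywhere. So $s^{-\theta/(\theta-1)}\phi(s)$ is nondecreasing. Add the resulting inequalities for $h$ and $-h$.

(ii) For $p\in\partial u(x)$ we have $0\le u(x+h)-u(x)-\langle p,h\rangle\le\Delta_u(x,h)$, which gives differentiability. If $|z|=|h|$, convexity gives
$$\langle\nabla u(x+h)-\nabla u(x),z\rangle\le D_u(x+h+z,x)\le\Omega(2|h|).\qquad∎$$

Both arguments also apply locally, for small $h$.

## B Proof of Theorem 3.3

We work under the hypotheses of Theorem 3.3. The goal is to approximate $u$, up to an error of about $Kt$, by an element of $\mathcal S_t$.

### B.1 Large-scale bounds

The first lemma adapts the second-difference argument of [6, 11].

**Lemma B.1 (Large-scale estimate).** *Suppose that $D^2W_0\le c_0S$ and $D^2W_1\ge c_1S$, where $S$ is positive definite and $c_0,c_1>0$. Put $\Gamma=\sqrt{1+c_0/c_1}$. Then $u$ is finite on $\mathbb R^n$ and*
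$$\Delta_u(z,h)\le\Gamma|h|^2+2\Gamma K\|S^{-1}\|/c_1 .$$

*Proof.* First suppose that $a,b$ are smooth, and replace the target by its normalized restriction to the ball $B_R$. By Caffarelli's regularity theory [5, 7], $u$ is then smooth on $\mathbb R^n$ and
$$\log\det D^2u=(W_1+b)(\nabla u)-(W_0+a)+\text{const}.$$
The range of $\nabla u$ is dense in $B_R$. Suppose that $|z_j|\to\infty$, $z_j/|z_j|\to e$ and $\nabla u(z_j)\to p$. Monotonicity gives $\langle p-p',e\rangle\ge0$ for all $p'\in B_R$, so $p=Re$. Since
$$\Delta_u(z,h)\le\langle\nabla u(z+h)-\nabla u(z-h),h\rangle\le2R|h|,\tag{6}$$
we get $\Delta_u(z,h)\to0$ as $|z|\to\infty$, uniformly for bounded $h$. Hence the supremum of $\Delta_u(z,h)-\Gamma|h|^2$, if positive, is attained.

At a maximum point, $\nabla u(z\pm h)=p\pm\Gamma h$ with $p=\nabla u(z)$, and $D^2u(z+h)+D^2u(z-h)\le2D^2u(z)$. Concavity and monotonicity of $\log\det$ give
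$$\Delta_{W_1+b}(p,\Gamma h)\le\Delta_{W_0+a}(z,h).$$
Hence $(c_1\Gamma^2-c_0)\langle Sh,h\rangle\le2K$, and so $|h|^2\le2K\|S^{-1}\|/c_1$. By (6), the maximum is at most $\Gamma|h|^2$. This proves the bound in the present case.

In general, mollify $a$ and $b$, which does not increase their oscillation, and let $R\to\infty$. The densities converge in $L^1$. The corresponding potentials, normalized by $u_j(0)=0$, satisfy $|\nabla u_j(x)-\nabla u_j(0)|\le C(1+|x|)$ by the bound just proved. Tightness of the marginals then bounds $\nabla u_j(0)$. A subsequence converges locally uniformly, with gradients converging almost everywhere. The gradient of the limit transports the source to the target, so the limit is the Brenier potential. ∎

Applying the lemma in both directions, with $S=I$, gives
$$\Delta_u(z,h)+\Delta_{u^*}(z,h)\le C(1+|h|^2).\tag{7}$$
Let $\varrho_\delta$ be the density of $\mathcal N(0,\delta^2I)$.

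**Lemma B.2 (Mollification).** *If $u$ and $u^*$ are finite convex functions satisfying (7), then $u*\varrho_\delta\in\mathcal C$ and $u\le u*\varrho_\delta\le u+C\delta$ for $0<\delta\le1$.*

*Proof.* The function $\Delta_u(z,\cdot)$ is convex and vanishes at $0$. So, for $p\in\partial u(z)$,
$$0\le u(z+h)-u(z)-\langle p,h\rangle\le C(|h|+|h|^2).\tag{8}$$
This gives the two inequalities, and it bounds each derivative of $u*\varrho_\delta$ of order at least two.

The Fenchel inequality gives $\Delta_u(z,h)\ge2\langle g,h\rangle-\Delta_{u^*}(p,g)$ for all $g$. By (7), there is $R$ such that $\Delta_u(z,h)\ge1$ whenever $|h|=R$. On every line, the second derivative of $u$ therefore has mass at least $1/R$ in each interval of length $2R$. Integrating against $\varrho_\delta$ gives a uniform positive lower bound for the Hessian. ∎

### B.2 A splitting scheme

On $\mathcal C$ define
$$\mathsf A_\tau w=w+\tau W_0,\qquad \mathsf B_\tau w=(w^*+\tau W_1)^*,\qquad \mathcal F(w)=\log\det D^2w+W_0-W_1(\nabla w).$$
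The operators $\mathsf A_\tau$ and $\mathsf B_\tau$ preserve order and commute with adding constants.

They also preserve $\mathcal S_t$. For $\mathsf A_\tau$, this follows from $\partial_B\Theta\ge\kappa$ and $D_{W_0}(x,y)\le\kappa D_{W_0}(y,x)$. For $\mathsf B_\tau$, use in addition that $\mathcal S_t$ is invariant under the Legendre transform, since $D_{w^*}(\nabla w(y),\nabla w(x))=D_w(x,y)$. Proposition A.2 now gives
$$(\mathsf B_\tau\mathsf A_\tau\mathsf P_\tau)^N\,\mathcal C\subset\mathcal S_{N\tau}.\tag{9}$$
Put $\chi(x)=1+|x|^2$.

**Lemma B.3 (Lower barrier).** *Let $\phi\in\mathcal C$ satisfy $\mathcal F(\phi)\ge m$ for a constant $m$. Let $\mathsf S_\tau$ be either $\mathsf B_\tau\mathsf A_\tau\mathsf P_\tau$ or $\mathsf A_\tau\mathsf B_\tau\mathsf P_\tau$. For fixed $t>0$ and all large $N$,*
$$\mathsf S_{t/N}^N\phi\ge\phi+mt-C\chi/N .$$

*Proof.* Let $\psi=\phi-\eta\chi$ with $\eta\ge0$ small, and let $\tau$ be small. For suitable $C$, the function $\psi+s\log\det D^2\psi-Cs^2$ is a subsolution of (2) for $0\le s\le\tau$. Therefore
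$$\mathsf P_\tau\psi\ge\psi_1:=\psi+\tau\log\det D^2\psi-C\tau^2,\qquad\psi_1\in\mathcal C .$$
For any $\zeta\in\mathcal C$, testing the Legendre transform at $\nabla\zeta(x)$ gives $\mathsf B_\tau\zeta\ge\zeta-\tau W_1(\nabla\zeta)$. Use this with $\zeta=\psi_1+\tau W_0$ or $\zeta=\psi_1$, according to the order of the operators.

In both cases $|\nabla\zeta-\nabla\phi|\le C(\eta+\tau)(1+|x|)$, so $W_1(\nabla\zeta)\le W_1(\nabla\phi)+C(\eta+\tau)\chi$. Also $\log\det D^2\psi\ge\log\det D^2\phi-C\eta$. Consequently,
$$\mathsf S_\tau(\phi-\eta\chi)\ge\phi+m\tau-\big(\eta+C\tau(\eta+\tau)\big)\chi .$$
Iterate with $\tau=t/N$, starting from $\eta_0=0$. The recursion $\eta_{j+1}=\eta_j+C\tau(\eta_j+\tau)$ gives $\eta_j\le\tau e^{Ct}$ for $j\le N$. In particular, $\eta_j$ stays small. ∎

### B.3 Approximation of the Brenier potential

**Proposition B.4.** *For every $t>0$, every $K'>K$ and every ball, there is $w\in\mathcal S_t$ with $u\le w\le u+K't$ on that ball.*

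*Proof.* Let $k_-=\inf b-\sup a$ and $k_+=\sup b-\inf a$, so that $k_+-k_-\le K$. McCann's Jacobian equation [8] holds almost everywhere for the absolutely continuous parts of the Hessians of $u$ and $u^*$. It gives
$$\log\det D^2u+W_0-W_1(\nabla u)\ge k_-,\qquad \log\det D^2u^*+W_1-W_0(\nabla u^*)\ge-k_+ .$$
Put $\phi=u*\varrho_\delta$ and $\tilde\phi=u^**\varrho_\delta$. Both lie in $\mathcal C$ by Lemma B.2. The singular parts of the Hessians are nonnegative, $\log\det$ is concave, $W_i$ is convex, and $W_i*\varrho_\delta\le W_i+C\delta^2$. Jensen's inequality therefore gives
$$\mathcal F(\phi)\ge k_--C\delta^2,\qquad \log\det D^2\tilde\phi+W_1-W_0(\nabla\tilde\phi)\ge-k_+-C\delta^2 .$$

Let $w=(\mathsf B_\tau\mathsf A_\tau\mathsf P_\tau)^N\phi$ with $\tau=t/N$. Then $w\in\mathcal S_t$ by (9), and Lemma B.3 gives
$$w\ge u+(k_--C\delta^2)t-C_\delta\chi/N .$$

The function $w^*$ is obtained from $\phi^*$ by the second scheme of Lemma B.3, with $W_0$ and $W_1$ exchanged. Moreover, $\phi^*\ge u^*-C\delta\ge\tilde\phi-2C\delta$. Hence
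$$w^*\ge u^*-2C\delta-(k_++C\delta^2)t-C_\delta\chi/N .$$
By (8), $u$ grows at most quadratically, so $u^*(p)\ge c|p|^2-C$. It follows that $(u^*-\epsilon\chi)^*\to u$ locally uniformly as $\epsilon\downarrow0$.

Take Legendre transforms, and choose first $\delta$ small and then $N$ large. On the given ball, $w-u$ then lies in an arbitrarily small neighborhood of $[k_-t,k_+t]$. Adding a constant to $w$ completes the proof. ∎

*Proof of Theorem 3.3.* Fix $x,y$, $p\in\partial u(x)$ and $p'\in\partial u(y)$, and let $B=u(y)-u(x)-\langle p,y-x\rangle$. Apply Proposition B.4 and Lemma A.3 with $t>B$ and $K'>K$. Letting $t\downarrow B$ and $K'\downarrow K$ gives $\langle p'-p,y-x\rangle\le\theta B$. Lemma A.4 and (7) show that $u$ is $C^1$, and (1) follows. ∎

## C Proof of Theorem 3.2

**Step 1: decomposition of the log-densities.** Fix $n$, and let $a_n$ be as in Definition 3.1 for $\mu$. The function
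$$\bar a(x)=\inf_y\,[a_n(y)+L|x-y|_Q]$$
is $L$-Lipschitz for $|\cdot|_Q$, and $0\le a_n-\bar a\le K_0$. Its Lasry–Lions regularization [27],
$$\tilde a(x)=\sup_z\inf_y\Big[\bar a(y)+\tfrac18|z-y|_Q^2-\tfrac14|x-z|_Q^2\Big],$$
satisfies $0\le\bar a-\tilde a\le2L^2$.

The function $\tilde a+\frac14|\cdot|_Q^2$ is a supremum of affine functions, so it is convex. The function $\tilde a-\frac14|\cdot|_Q^2$ is concave: it is a supremum over $z$ of a function jointly concave in $(x,z)$, because
$$\tfrac18|z|_Q^2-\tfrac14|x-z|_Q^2-\tfrac14|x|_Q^2=-\tfrac18|z-2x|_Q^2 .$$

Let $W_0$ be $\frac12|\cdot|_Q^2$ plus a mollification of $\tilde a$, and construct $W_1$ from $\nu$ in the same way. Then $W_i\in\mathcal C$ and $\frac12Q^{-1}\le D^2W_i\le\frac32Q^{-1}$ on $H_n$. So $(P_n)_\#\mu$ and $(P_n)_\#\nu$ satisfy the hypotheses of Theorem 3.3 with $\kappa=3$ and total oscillation at most $K+\epsilon$. Here $\epsilon$ is the mollification error, and we let it tend to zero in the resulting estimates.

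**Step 2: the uniform modulus.** Let $u_n$ be the Brenier potential on $H_n$, with $u_n(0)=0$. Lemma B.1 with $S=Q^{-1}$ gives
$$\Delta_{u_n}(x,h)\le2|h|^2+8K\lambda_1\le10|h|^2\qquad\text{for }|h|\ge r_0 .$$
For $\kappa=3$ we have $\theta=1/\alpha$, so $\theta/(\theta-1)\ge1+\alpha$. Theorem 3.3 and Lemma A.4(i) now give, for all $h$,
$$\Delta_{u_n}(x,h)\le\Omega(|h|),\qquad \Omega(r):=10\max\{r^2,\ r_0^{1-\alpha}r^{1+\alpha}\}.\tag{10}$$
By Lemma A.4(ii), $T_n=\nabla u_n$ has modulus $\omega$. Exchanging the measures shows that $T_n^{-1}=\nabla u_n^*$ has the same modulus.

**Step 3: the limit.** Let $U_n=u_n\circ P_n$. Its gradient $T_n\circ P_n$ has modulus $\omega$ and pushes $\mu$ to $(P_n)_\#\nu$. Hence
$$|T_n(0)|\le\int|y|\,d\nu+\int\omega(|x|)\,d\mu .$$
The functions $U_n$ are thus equi-Lipschitz on bounded sets. By separability, a subsequence converges pointwise to a continuous convex function $u$, which satisfies (10). By Lemma A.4(ii), $T=\nabla u$ exists and has modulus $\omega$.

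The plans $(\mathrm{Id},\nabla U_n)_\#\mu$ have tight marginals. Along a further subsequence they converge narrowly to some $\pi\in\Pi(\mu,\nu)$. Every $(x,y)\in\operatorname{supp}\pi$ is a norm limit of points $(x_n,\nabla U_n(x_n))$ [3, Proposition 5.1.8]. Passing to the limit in the subgradient inequality gives $y=T(x)$. So $T_\#\mu=\nu$, and $T$ is the Monge map.

Since $\mu$ has full support and $T$ is continuous, $\operatorname{supp}\pi$ is the whole graph of $T$. The approximation by points $(x_n,\nabla U_n(x_n))$ and equicontinuity then give $\nabla U_n\to T$ pointwise, hence uniformly on compact sets. The continuous version of the Monge map is unique, so the full sequence converges.

In the same way, $T_n^{-1}\circ P_n$ converges to a map with modulus $\omega$. Passing to the limit in $T_n^{-1}T_nP_n=P_n=T_nT_n^{-1}P_n$ shows that this map is $T^{-1}$. Its potential is $u^*$ up to a constant, so $u^*$ also satisfies (10). ∎

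## D Proof of Theorem 3.5

Take $\kappa=3$ and $K=\log(f_+/f_-)$. Fix a closed ball $\bar B_{2\rho}$ in the domain.

**Step 1: a global flow close to $u$.** Let $\bar u$ be the maximum of $|x|^2-C$ and of all supporting affine functions of $u$ at points of $\bar B_{2\rho}$. For large $C$, we have $\bar u=u$ on this ball. Both $\bar u$ and $\bar u^*$ are bounded perturbations of quadratic functions, so they satisfy (7) and (8).

For small $t$, let $w(\cdot,s)=\mathsf P_s(\bar u*\varrho_{t^2})$ for $0\le s\le t$. By (8), for $p\in\partial\bar u(z)$,
$$w(z+h,0)\le\bar u(z)+\langle p,h\rangle+C\sqrt t+Ct^{-1/2}|h|^2 .$$
The flow raises this paraboloid at speed $n\log(2Ct^{-1/2})$. By comparison, $w\le\bar u+o(1)$ uniformly on $\mathbb R^n\times[0,t]$ as $t\to0$. The same argument applies to $w^*$, since $w(\cdot,0)^*\le\bar u^*$. Thus $\sup|w-\bar u|=o(1)$.

**Step 2: local barriers.** For $x_0\in\bar B_\rho$ and $p_0\in\partial u(x_0)$, put $E(x)=u(x)-u(x_0)-\langle p_0,x-x_0\rangle$. Strict convexity and compactness give $E\ge c>0$ on $\partial B_{2\rho}$, uniformly in $(x_0,p_0)$. For fixed $\sigma\in(0,1)$ define
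$$b_\pm(x,s)=u(x)\pm\sigma E(x)+s\big[\log f_\pm+n\log(1\pm\sigma)\pm\sigma\big]\pm\sigma t .$$
For small $t$, Step 1 and Lemma B.2 give $b_-<w<b_+$ on the parabolic boundary of $B_{2\rho}\times(0,t]$.

Alexandrov inequalities pass to smooth convex functions touching from the appropriate side, by inclusion of subgradient images [29, Chapter 1]. At a first contact with $b_-$ we would therefore have $\det D^2w\ge(1-\sigma)^nf_-$ and $\partial_sw\le\partial_sb_-$, which contradicts (2). At a first contact with $b_+$ we would have $\det D^2w\le(1+\sigma)^nf_+$ and $\partial_sw\ge\partial_sb_+$, again a contradiction. So $b_-<w<b_+$ throughout.

**Step 3: conclusion.** Evaluating at $(x_0,t)$ gives
$$\operatorname{osc}_{B_\rho}\big(w(\cdot,t)-u\big)\le K't,\qquad K'=K+n\log\frac{1+\sigma}{1-\sigma}+4\sigma .$$
Choose $\sigma$ so small that $\theta'=1/\alpha(K')$ satisfies $\theta'-1\le1/\alpha(K)$. By Proposition A.2, $w(\cdot,t)\in\mathcal S_t$. Since $t$ is any sufficiently small number, Lemma A.3 gives the hypothesis of Lemma A.4(i), with constant $\theta'$, for all sufficiently close $x,y\in B_{\rho/2}$. The local form of Lemma A.4 then gives $u\in C^{1,\alpha(K)}(B_{\rho/4})$. ∎

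## E Proofs of Theorems 4.1 and 4.2

Let $G(x,y)=u(x)+u^*(y)-\langle x,y\rangle\ge0$.

*Proof of Theorem 4.1.* We have $G(x,y)=c(x,y)-V^\star(y)-(V^\star)^c(x)$, and $G$ vanishes on the graph of $T$. Both potentials grow at most quadratically. Hence $V^\star$ is a Kantorovich potential.

Let $V$ be another one. Then $\tilde u=\frac12|\cdot|^2-V^c$ is convex and lower semicontinuous, and $T(x)\in\partial\tilde u(x)$ for $\mu$-almost every $x$. The graph of $\partial\tilde u$ is closed and $\mu$ has full support, so the inclusion holds for every $x$. Restricting to lines shows that $\tilde u-u$ is constant. Since $V=V^{cc}$, the difference $V-V^\star$ is constant.

By (10), for every $r\ge0$,
$$G(x,y)=\sup_h\big[\langle y-T(x),h\rangle-D_u(x+h,x)\big]\ge rd-\Omega(r).$$
Choose $r=\frac d{20}\min\{1,(d/(20r_0))^{1/\alpha-1}\}$. Then $\Omega(r)=rd/2$, and the bound follows. ∎

*Proof of Theorem 4.2.* Below, $M$ denotes constants depending only on $K$ and $\lambda_1$. By gluing, choose $X\sim\mu$ and random vectors $h,g$ such that
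$$X+h\sim\mu',\qquad T(X)+g\sim\nu',\qquad \|h\|_{L^2}+\|g\|_{L^2}=\delta .$$
The function $G-c$ is a function of $x$ plus a function of $y$, each of at most quadratic growth. Therefore
$$\int G\,d\pi'\le\eta+\mathbb E\,G(X+h,T(X)+g).$$
Moreover,
$$G(X+h,T(X)+g)=D_u(X+h,X)+D_{u^*}(T(X)+g,T(X))-\langle h,g\rangle .$$
Applying (10) to $u$ and $u^*$ gives $\int G\,d\pi'\le M\epsilon$, where $\epsilon=\eta+\delta^{1+\alpha}\le2$.

By Theorem 4.1, $\min\{d^2,d^{1+1/\alpha}\}\le MG$. Split the integral according to $d\le1$ or $d>1$, and use Jensen's inequality on the first part. This gives $\int d^2\,d\pi'\le M\epsilon^{2\alpha/(1+\alpha)}$, which implies the claim. ∎

## F An Example with Small Hölder Exponent: Proof of Theorem 3.4

Let $q=e^{K/2-15}\ge3$. We first construct an approximate solution of the one-dimensional flow (2) that flattens like $|x|^q$. We then realize time as the logarithm of a second Gaussian coordinate.

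**Step 1: a parabolic profile.** Fix $r\in(0,\frac12)$. For $0\le x\le1$ let $\tau(x)=(x^q-r^q)_+/(9q)$. Define $R(t)\in[r,1]$ by $\tau(R(t))=\min\{|t|,\tau(1)\}$, and put
$$U(x,t)=\frac{q-1}q\,x^{q-1}+\frac xq\max\{x,R(t)\}^{q-2}+\frac{q-2}x(1-x^q)\operatorname{sgn}(t)\min\{|t|,\tau(x)\}.$$
The last term is zero for $x\le r$. The function $U$ is Lipschitz, with $U(0,t)=0$, $U(1,t)=1$, $U(r,0)=r^{q-1}$ and $|U-x|\le2$. For $|x|\le1$ set
$$\psi(x,t)=-\int_{|x|}^1(U(s,t)-s)\,ds,\qquad m(x,t)=(q-2)\log\max\{|x|,R(t)\},$$
and let both vanish for $|x|>1$. The function $m$ is continuous and compactly supported.

The $x$-derivative of the first term of $U$ lies between $\frac49qx^{q-2}$ and $qx^{q-2}$. That of the second lies between $e^m/q$ and $e^m$. That of the third has absolute value at most $\frac29qx^{q-2}$. Hence, almost everywhere,
$$e^m/q\le1+\psi_{xx}\le2q\,e^m.\tag{11}$$

For $0<|t|<\tau(1)$ we have $|R'|=9R^{1-q}$. So $|U_t(s,t)|\le9s/R^2$ for $s<R$, while $U_t(s,t)=(q-2)(1-s^q)/s$ for $s>R$. For $|t|>\tau(1)$, both $\psi_t$ and $m$ vanish. Integrating in $s$ gives
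$$|\psi_t-m|\le6.\tag{12}$$

Multiply $\psi$ by the piecewise linear cutoff in $t$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. This preserves (11) and (12), because $m=0$ for $|t|\ge1$ and $|\psi|\le2$. Now mollify with a sufficiently narrow kernel that is even in $x$. Since $m$ is uniformly continuous, we obtain a smooth function $\psi^r$, even in $x$ and supported in $[-2,2]\times[-3,3]$, such that
$$1+\psi^r_{xx}>0,\qquad|\psi^r_x|\le2,\qquad|\log(1+\psi^r_{xx})-\psi^r_t|\le\log q+8,\qquad0<r+\psi^r_x(r,0)\le2r^{q-1}.$$

**Step 2: the transport map.** On $\mathbb R^2$ let
$$u(x)=\tfrac12|x|^2+\psi^r\big(x_1,\log(x_2/N)\big),$$
where the second term is zero for $x_2\le0$. On the support of that term, $\partial_2u=x_2+\psi^r_t/x_2$. As $N\to\infty$, we have $D^2u=\operatorname{diag}(1+\psi^r_{xx},1)+o(1)$ uniformly. Therefore
$$f:=\log\det D^2u+\tfrac12|x|^2-\tfrac12|\nabla u|^2=\log(1+\psi^r_{xx})-\psi^r_t-x_1\psi^r_x-\tfrac12(\psi^r_x)^2+o(1).$$
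For large $N$, it follows that $D^2u>0$ and $|f|\le\log q+15=K/2$.

Take $r_j\to0$, and add the corresponding perturbations to $\frac12|x|^2$, with $N_j\to\infty$ so fast that their supports are disjoint. The resulting $u$ is smooth with $D^2u>0$, and $\nabla u-\mathrm{Id}$ is bounded. So $\nabla u$ is a diffeomorphism of $\mathbb R^2$ that pushes $e^f\gamma_2$ to $\gamma_2$, and $\operatorname{osc}f\le K$.

The inverse $S=\nabla u^*$ is the Monge map from $\gamma_2$ to $e^f\gamma_2$. By evenness, the two points $\nabla u(\pm r_j,N_j)$ are at distance at most $4r_j^{q-1}$. Their images under $S$ are at distance $2r_j$. The Hölder quotient is therefore unbounded for every $\beta>1/(q-1)$. Finally, $1/(q-1)\le2e^{15}e^{-K/2}$. ∎

## G Related Works

**Infinite-dimensional transport.** Bogachev and Kolesnikov [16] proved Sobolev regularity for the Cameron–Martin cost on Wiener space. González-Sanz, Hallin and Sen [17] studied existence, uniqueness and qualitative stability of monotone maps on Hilbert spaces. Ponnoprat and Imaizumi [18] obtained estimation rates under smoothness assumptions on the map itself. Theorem 3.2 derives a modulus of continuity from assumptions on the two measures.

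**Stability.** The rates of Chu, Choi and Kwon [2], Wang and Wang [19] and Ruan [20] allow more singular marginals than ours, with constants or exponents that depend on the dimension. The passage from regularity to stability in Theorem 4.2 follows an argument of Ambrosio, reported by Gigli [21], and its extension by Li and Nochetto [22].

**Tools.** Inequality (1) is a form of the engulfing property of sections. Its link with Hölder regularity, used in Lemma A.4, is due to Forzani and Maldonado [10]. Proposition A.2 is in the spirit of Calabi's third-derivative estimate [23] and of the self-concordance of the Cheng–Yau barrier, proved by Hildebrand [24] and independently by Fox. Its form is suggested by the solution $-2t\log x+t\log(2t)-t$ of (2). Two-point maximum principles for parabolic equations were developed by Andrews and Clutterbuck [25], among others. The scheme in Appendix B discretizes the parabolic transport flow studied by Kitagawa [26]. The profile in Appendix F is a parabolic counterpart of X.-J. Wang's homogeneous examples [28].
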